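# Interface Curvature and Uniform Quadratic Growth of Dirichlet Energies with Piecewise $C^2$ Semiconvex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $L^2(\Omega)$, with $\Omega\subset\mathbb R^d$ bounded and open, consider the Dirichlet energy plus the integral of a scalar potential. The potential has finitely many $C^2$ pieces with bounded second derivatives, its kinks are convex, and its domain is a closed interval containing $0$. The $L^1$ penalty and constant obstacles are the main examples. We compute the strong strict second subderivative at every point of the subgradient graph, with no assumption on the state $u$, the multiplier or the free boundary. It is always a closed quadratic form. Besides the pointwise terms, it contains a surface integral with weight $1/|\nabla u|$ over the measure-theoretic boundaries of the phases. The modulus of uniform quadratic growth is the lowest eigenvalue of this form, and a stationary point is a tilt-stable minimizer exactly when that eigenvalue is positive. For the $L^1$ penalty this answers a question of Adly and Rockafellar. When every interior break point of the potential is a kink, we also characterize strict twice epi-differentiability by a capacity condition.

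**Keywords.** Strict second subderivative; modulus of uniform quadratic growth; tilt stability; $L^1$ penalization; obstacle problem; essential boundary; lowest eigenvalue.

**AMS 2020 Subject Classification.** 49J52; 49J53; 49K40; 49Q20; 35R35.

**Contents**

1. Introduction
2. Basics
3. The formula and its lower bound
4. Recovery by moving the base point
5. The modulus of uniform quadratic growth and tilt stability
6. The upper epi-limit and strict twice epi-differentiability
7. Conclusion and perspectives

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open, and let $q\in L^\infty(\Omega)$ and $g\in L^2(\Omega)$. For a potential $j:\mathbb R\to(-\infty,\infty]$, define on $L^2(\Omega)$
$$F(u):=\int_\Omega\Big(\tfrac12|\nabla u|^2+\tfrac12qu^2+j(u)-gu\Big)dx\quad\text{if }u\in H^1_0(\Omega),\qquad F(u):=\infty\quad\text{otherwise}.\tag{1.1}$$
The *modulus of uniform quadratic growth* $\operatorname{uqg}F(u\mid v)$ at $(u,v)\in\operatorname{gph}\partial F$ is the supremum of the real numbers $s$ such that
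$$F(u'')\ge F(u')+\langle v',u''-u'\rangle+\tfrac s2\|u''-u'\|_2^2\tag{1.2}$$
for all $u''$ near $u$ and all graph pairs $(u',v')$ near $(u,v)$ with $F(u')$ near $F(u)$. The associated derivative is built from the quotients
$$\Delta^2_\tau F(u\mid v)(\xi):=\frac2{\tau^2}\big[F(u+\tau\xi)-F(u)-\tau\langle v,\xi\rangle\big].$$
The *strong strict second subderivative* $d^2_{*,s}F(u\mid v)(\xi)$ is the infimum of $\liminf_k\Delta^2_{\tau_k}F(u_k\mid v_k)(\xi_k)$ over all $\tau_k\downarrow0$, all $\xi_k\to\xi$, and all graph pairs $(u_k,v_k)\to(u,v)$ with $F(u_k)\to F(u)$. Convergence is in the norm of $L^2(\Omega)$.

Rockafellar [18] proved that in finite dimensions the modulus is the infimum of the strict second subderivative over the unit sphere. Adly and Rockafellar [2] showed that this growth-subderivative formula can fail in Hilbert spaces, and that it holds for (1.1) with $j=\beta|\cdot|$, $\beta>0$. To use the formula as a test, one has to evaluate the derivative. They did so when the multiplier is identically $\beta$ or identically $-\beta$, in which case the $L^1$ term contributes nothing. They left the computation for other multipliers as an open question.

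We answer that question at every point of the graph. For $j=\beta|\cdot|$, write $v=-\Delta u+qu+\zeta-g$ with $\zeta\in\beta\operatorname{Sign}(u)$, and let $\Sigma$ be the essential boundary of $\{\zeta=\beta\}$ in $\Omega$. Then
$$d^2_{*,s}F(u\mid v)(\xi)=\int_\Omega\big(|\nabla\xi|^2+q\xi^2\big)dx+2\beta\int_\Sigma\frac{\xi^2}{|\nabla u|}\,d\mathcal H^{d-1}\tag{1.3}$$
if $\xi\in H^1_0(\Omega)$ vanishes a.e. on $\{|\zeta|<\beta\}$. For all other $\xi$ the value is $\infty$. The state is only known to be in $H^2_{\rm loc}(\Omega)$, the set $\Sigma$ may have infinite area, and $\nabla u$ may vanish on any part of it.

Theorem 3.1 proves the corresponding formula for all the piecewise $C^2$ semiconvex potentials of assumption (J) in Section 2. Corollary 5.2 turns it into a necessary and sufficient test for tilt stability, with the exact modulus, that uses only the pair $(u,v)$.

In finite dimensions, the strict second subderivative of a convex polyhedral function takes only the values $0$ and $\infty$ [12]. The surface term has no counterpart there. In function spaces, most earlier work keeps the base point fixed. Mignot [14] treated obstacles. For the $L^1$ norm, polyhedricity fails [8], and the differentiability results in [10, 13] need additional hypotheses. The closest result is that of Christof and Meyer [7]; see also [6]. They found the weight $1/|\nabla u|$ in the fixed-base second epi-derivative, under regularity and structural assumptions on the state and its zero set. For the obstacle problem with base points moving in $H^1_0\times H^{-1}$, Rauls and Wachsmuth [17] describe limits of derivatives by capacitary measures. To the best of our knowledge, (1.3) is the first formula for the strict derivative in the presence of an interface. It does not assert anything about the fixed-base derivative, which can be larger.

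The lower bound is obtained by comparing a graph pair with its own translates, which avoids any description of the free boundary. For the upper bound we rebuild the state on a fine grid, so that its interfaces become smooth and nondegenerate. The cost of the new interfaces is then charged to the old ones through the isoperimetric inequality. Both arguments adapt classical devices: Nirenberg's translation method, the use of the isoperimetric inequality in free discontinuity problems [9], and the choice of a deformation by averaging, as in the Federer–Fleming theorem [11].

Section 2 fixes the setting and the tools. Section 3 states the formula and proves the lower bound, and Section 4 proves the upper bound. Section 5 treats the modulus and tilt stability. Section 6 treats strict twice epi-differentiability.

## 2 Basics

We use the conventions $\min\emptyset=\infty$, $1/0=\infty$ and $0\cdot\infty=0$. Lebesgue measure is written $|\cdot|$, and $\langle f\rangle_Q$ is the mean of $f$ over $Q$. The Dirichlet Laplacian on $L^2(\Omega)$ is denoted by $A$, so that $D(A)\subset H^1_0(\Omega)\cap H^2_{\rm loc}(\Omega)$. For $w\in H^2_{\rm loc}(\Omega)$, both $\nabla w$ and $D^2w$ vanish a.e. on each level set of $w$.

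### 2.1 The energy and its subgradient graph

The following assumption is in force throughout.

**(J)** There are $m\ge0$, points $-\infty\le r_0<r_1<\dots<r_{m+1}\le\infty$, and functions $j_0,\dots,j_m\in C^2(\mathbb R)$ with bounded second derivatives, such that $j=j_i$ on $I_i:=[r_i,r_{i+1}]\cap\mathbb R$ and $j=\infty$ outside $\bigcup_iI_i$. Moreover, $j(0)<\infty$ and
$$\gamma_i:=j_i'(r_i)-j_{i-1}'(r_i)\ge0\qquad(1\le i\le m).$$

Let $R:=\{r_0,\dots,r_{m+1}\}\cap\mathbb R$ be the set of break points, and let $\mathcal K:=\{i:\gamma_i>0\}$ index the kinks. For $j=\beta|\cdot|$ we have $m=1$, $r_1=0$ and $\gamma_1=2\beta$. A finite value of $r_0$ or $r_{m+1}$ is an obstacle.

Quadratic and linear terms can be moved between $j$, $q$ and $g$ without affecting our statements. In the proofs we therefore assume that **$j$ is convex and $j\ge j(0)=0$**. With $\psi_i(s):=(s-r_i)^+$, we then have
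$$j=\hat\jmath+\sum_{i\in\mathcal K}\gamma_i\psi_i,\tag{2.1}$$
where $\hat\jmath$ is convex, is $C^{1,1}$ on its domain, and is $C^2$ there away from $R$.

Convergence in the graph is stronger than its definition suggests.

**Proposition 2.1.** *One has $v\in\partial F(u)$ if and only if $u\in D(A)$ and the multiplier $\zeta:=v-Au-qu+g$ belongs to $\partial j(u)$ a.e. In that case*
$$\Delta^2_\tau F(u\mid v)(\xi)=\int_\Omega\Big(|\nabla\xi|^2+q\xi^2+\Delta^2_\tau j(u\mid\zeta)(\xi)\Big)dx\tag{2.2}$$
*for $\xi\in H^1_0(\Omega)$, and the quotient is $\infty$ for other $\xi$.*

*Graph pairs $(u_k,v_k)$ converge to $(u,v)$ if and only if $Au_k\to Au$ and $\zeta_k\to\zeta$ in $L^2(\Omega)$. Then $u_k\to u$ in $H^1_0(\Omega)$ and in $H^2_{\rm loc}(\Omega)$, and $F(u_k)\to F(u)$.*

*Proof.* The resolvents of $\partial j$ are contractions of $\mathbb R$ that fix $0$, so they do not increase the Dirichlet integral. Hence $A+\partial j$ is maximal monotone in $L^2(\Omega)$ [4, Proposition 2.17]. This gives the description of $\partial F$, and (2.2) follows by expansion.

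Suppose $(u_k,v_k)\to(u,v)$. Then $f_k:=Au_k+\zeta_k$ converges in $L^2$ to $f:=Au+\zeta$. We use two estimates of Brezis–Strauss type [5]. If $w\in D(A)$, $c\ge0$ and $\{w>c\}\subset G\subset\{w\ge c\}$, then testing with $\min\{n(w-c)^+,1\}$ gives $\int_GAw\,dx\ge0$.

Take $w=u_k-u$ and $G=\{u_k>u\}\cup\{\zeta_k>\zeta\}$, and then exchange the two pairs. This gives $\|\zeta_k-\zeta\|_1\le\|f_k-f\|_1$.

Next take $w=\pm u_k$ and $G=\{\pm\zeta_k>t\}$ with $t>0$. This gives $\int_{\{|\zeta_k|>t\}}(|\zeta_k|-|f_k|)\,dx\le0$. Integration over $t>T$ yields
$$\|(|\zeta_k|-T)^+\|_2\le\|(|f_k|-T)^+\|_2 .$$
By Vitali's theorem, $\zeta_k\to\zeta$ in $L^2$, and so $Au_k\to Au$. Convergence in $H^1_0$ and $H^2_{\rm loc}$ follows from the energy estimate and interior regularity. The converse implication is clear. The values of $F$ converge because $F$ is a lower semicontinuous convex function plus a continuous quadratic one. $\square$

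### 2.2 Essential boundaries and level sets

A function in $H^1_{\rm loc}(\Omega)$ has a Lebesgue point quasi-everywhere (q.e.), that is, outside a set of zero $H^1$-capacity. Such sets are $\mathcal H^{d-1}$-null. We always use the Lebesgue values. They form a quasi-continuous representative and agree with the traces on smooth hypersurfaces. This applies in particular to $\nabla u$ for $u\in H^2_{\rm loc}(\Omega)$.

For a measurable set $E$, let $\partial^eE$ be the set of points of $\Omega$ where $E$ has neither density $0$ nor density $1$. Let $J_E\subset\partial^eE$ be the set of points where $E$ blows up to a half-space, and let $\nu$ be the inner unit normal of that half-space. For an open cube $Q\subset\Omega$ of side $\ell$, any measurable $E$ and any $\varphi\in W^{1,1}(Q)$,
$$\min\{|Q\cap E|,|Q\setminus E|\}\le C\ell\,\mathcal H^{d-1}(Q\cap\partial^eE),\tag{2.3}$$
$$\int_{\mathbb R}\mathcal H^{d-1}\big(Q\cap\partial^e\{\varphi>s\}\big)\,ds=\int_Q|\nabla\varphi|\,dx.\tag{2.4}$$
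These are the relative isoperimetric inequality and the coarea formula [3, Chapter 3]. In (2.3) we also use Federer's criterion, by which a set whose essential boundary has finite $\mathcal H^{d-1}$ measure has finite perimeter [11, 4.5.11].

The next product rule does not require $E$ to have finite perimeter.

**Lemma 2.2.** *Let $\eta\in H^1_{\rm loc}(\Omega)$ and suppose $\eta1_E\in BV_{\rm loc}(\Omega)$. Then $J_E\cap\{\eta\ne0\}$ is $\sigma$-finite for $\mathcal H^{d-1}$, it coincides with $\partial^eE\cap\{\eta\neq0\}$ up to an $\mathcal H^{d-1}$-null set, and*
$$D(\eta1_E)=1_E\nabla\eta\,dx+\eta\,\nu\,\mathcal H^{d-1}\llcorner J_E .$$

*Proof.* Put $f=\eta1_E$, and let $x$ be a Lebesgue point of $\eta$. The blow-ups of $f$ at $x$ are those of $\eta(x)1_E$. If $\eta(x)=0$, then $f$ has approximate limit $0$. If $\eta(x)\neq0$, then $f$ fails to have an approximate limit exactly when $x\in\partial^eE$. It has a jump exactly when $x\in J_E$, and the jump is $\eta(x)\nu$. The Federer–Vol'pert theorem [3, Theorem 3.78] gives the assertions about $J_E$ and the jump part of $Df$.

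At $\mathcal H^{d-1}$-a.e. other point, $f$ or $f-\eta$ has approximate limit $0$. These two functions have the same Cantor part, and the Cantor part of a $BV$ function vanishes on each level set of its approximate limit [3, Proposition 3.92]. Thus $Df$ has no Cantor part. Its absolutely continuous part is $1_E\nabla\eta$ by locality of the approximate gradient. $\square$

We apply this to level sets of $H^2$ functions. The $BV$ regularity used in the proof is classical [19]. For $\rho>0$, set
$$B_\rho(p):=\frac{p}{\max\{|p|,\rho\}^2}\qquad(p\in\mathbb R^d).$$
This map is bounded and Lipschitz. It satisfies $|B_\rho(p)|\le1/|p|$, with equality for $|p|\ge\rho$.

**Lemma 2.3.** *Let $w\in H^2_{\rm loc}(\Omega)$, let $\{w>r\}\subset E\subset\{w\ge r\}$, and put $\Gamma:=\{w=r,\ \nabla w\ne0\}$. Up to $\mathcal H^{d-1}$-null sets, $w=r$ on $\partial^eE$, $\ \Gamma=\partial^eE\cap\{\nabla w\neq0\}\subset J_E$, and $\nu=\nabla w/|\nabla w|$ on $\Gamma$. Moreover,*
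$$D^2(w-r)^+=1_ED^2w\,dx+|\nabla w|\,\nu\otimes\nu\,\mathcal H^{d-1}\llcorner\Gamma .\tag{2.5}$$
*For $\varphi\in H^1\cap L^\infty$ with compact support in $\Omega$,*
$$-\int_E\operatorname{div}\big(\varphi B_\rho(\nabla w)\big)dx=\int_\Gamma\varphi\,|B_\rho(\nabla w)|\,d\mathcal H^{d-1}.\tag{2.6}$$

*Proof.* At a common Lebesgue point $x$ of $w$ and $\nabla w$, the functions $y\mapsto(w(x+ty)-w(x))/t$ converge in $L^1_{\rm loc}$ to $\nabla w(x)\cdot y$ as $t\downarrow0$; see [3, Lemma 3.81]. This proves the assertions about sets.

For smooth convex approximations $\phi_n$ of $(\cdot-r)^+$, the matrix $D^2\phi_n(w)-\phi_n'(w)D^2w=\phi_n''(w)\nabla w\otimes\nabla w$ is positive semidefinite. The limit distribution $D^2(w-r)^+-1_ED^2w$ is therefore a measure, and $1_E\nabla w=\nabla(w-r)^+$ belongs to $BV_{\rm loc}$. Lemma 2.2, applied to the components of $\nabla w$, gives (2.5).

The field $1_E\varphi B_\rho(\nabla w)=\varphi B_\rho(1_E\nabla w)$ is in $BV$ and has compact support. Its divergence has total mass zero, which is (2.6) by Lemma 2.2. $\square$

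## 3 The formula and its lower bound

### 3.1 Statement

Fix $(u,v)\in\operatorname{gph}\partial F$ with multiplier $\zeta$. Define the *phases* and the pointwise curvature by
$$\Omega_i:=\{x\in\Omega:\ u(x)\in I_i,\ \zeta(x)=j_i'(u(x))\},\qquad\kappa(x):=\min\{j_i''(u(x)):\ x\in\Omega_i\}.$$
Thus $\kappa=\infty$ exactly where $\zeta$ is interior to $\partial j(u)$. For $i\in\mathcal K$, put
$$E_i:=\{u>r_i\}\cup\Omega_i,\qquad\Sigma_i:=\partial^eE_i .$$
For $\xi\in H^1_0(\Omega)$, set
$$\mathcal Q(\xi):=\int_\Omega\big(|\nabla\xi|^2+(q+\kappa)\xi^2\big)dx+\sum_{i\in\mathcal K}\gamma_i\int_{\Sigma_i}\frac{\xi^2}{|\nabla u|}\,d\mathcal H^{d-1},\tag{3.1}$$
and set $\mathcal Q(\xi):=\infty$ for $\xi\notin H^1_0(\Omega)$.

**Theorem 3.1.** *Assume* (J). *For every $(u,v)\in\operatorname{gph}\partial F$ and every $\xi\in L^2(\Omega)$,*
$$d^2_{*,s}F(u\mid v)(\xi)=\mathcal Q(\xi).$$

**Remark 3.2.** For $j=\beta|\cdot|$ this is (1.3). If $\zeta\equiv\beta$ or $\zeta\equiv-\beta$, then $\Sigma$ is empty and we recover [2, Theorem 6.6]. If $j$ is the indicator of an interval, there is no surface term, and the only constraint on $\xi\in H_0^1(\Omega)$ is that it vanish a.e. on $\{\zeta\ne0\}$.

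### 3.2 Comparison with translates

Translation preserves the relation $\zeta\in\partial j(u)$. This fact alone detects the whole surface term.

**Proposition 3.3.** *One has $d^2_{*,s}F(u\mid v)\ge\mathcal Q$.*

*Proof.* Consider an admissible sequence $(u_k,v_k,\tau_k,\xi_k)$ whose quotients have a finite limit $l$. Put $W_k:=\Delta^2_{\tau_k}j(u_k\mid\zeta_k)(\xi_k)\ge0$. By Proposition 2.1, after passing to a subsequence, we have $\xi_k\rightharpoonup\xi$ in $H^1_0$ and $(u_k,\zeta_k,\xi_k)\to(u,\zeta,\xi)$ a.e. We may also assume that $W_k\,dx$ converges weakly-$*$ to a finite measure $\mathfrak m$ on $\Omega$. Then
$$l\ge\int_\Omega(|\nabla\xi|^2+q\xi^2)\,dx+\mathfrak m(\Omega).\tag{3.2}$$

*Step 1: the volume term.* Fix a point $x$ of convergence and a real number $\lambda<\kappa(x)$. Near $(u(x),\zeta(x))$, the graph of $\partial j$ consists of vertical segments and of arcs with slope at least $\lambda$. Together with monotonicity, this gives $c>0$ such that
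$$\operatorname{sign}(t)\big(j'(u_k(x)+t)-\zeta_k(x)\big)\ge\min\{\lambda|t|,c\}$$
for large $k$ and a.e. small $t$ with $u_k(x)+t\in\operatorname{dom}j$. Integration in $t$ gives $\liminf_kW_k(x)\ge\lambda\xi(x)^2$. By Fatou's lemma,
$$\mathfrak m\ge\kappa\xi^2\,dx.\tag{3.3}$$
In particular, $\xi=0$ and $\nabla\xi=0$ a.e. on $\{\kappa=\infty\}$.

*Step 2: one kink.* Fix $i\in\mathcal K$ and omit the index $i$. Let $\theta_k$ be the projection of $(\zeta_k-j_{i-1}'(r))/\gamma$ onto $[0,1]$, and define $\theta$ from $\zeta$ in the same way. Then $\theta_k\in\partial\psi(u_k)$ and $\theta_k\to\theta$ in $L^2$. By (2.1),
$$W_k\ge\gamma\,\Delta^2_{\tau_k}\psi(u_k\mid\theta_k)(\xi_k).$$
Also, $\theta=1_E$ outside $\{u=r,\ \kappa=\infty\}$. We may thus replace $\theta$ by $1_E$ whenever it multiplies $\xi$, $\nabla\xi$ or $D^2u$.

Fix $a\in\mathbb R^d$ and $0\le\varphi\in C_c^\infty(\Omega)$. Write $\tau=\tau_k$ and $f^{\pm\tau}(x):=f(x\pm\tau a)$. The subgradient inequality for $\psi$ at $u_k^\tau$ gives, on the support of $\varphi$,
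$$\psi(u_k+\tau\xi_k)-\psi(u_k)-\tau\theta_k\xi_k\ \ge\ \tau(\theta_k^\tau-\theta_k)\xi_k-\big[\psi(u_k)-\psi(u_k^\tau)-\theta_k^\tau(u_k-u_k^\tau)\big].$$
Multiply by $2\varphi/\tau^2$ and integrate. The first term on the right becomes
$$2\int\theta_k\,\frac{(\varphi\xi_k)^{-\tau}-\varphi\xi_k}{\tau}\,dx\ \longrightarrow\ -2\int_E\partial_a(\varphi\xi)\,dx,$$
because the difference quotients converge weakly in $L^2$.

For the bracket, set $T_kf:=2\tau^{-2}(f^{-\tau}-f+\tau\partial_af)$. Change variables and use $\partial_a\psi(u_k)=\theta_k\partial_au_k$. The integral of the bracket becomes
$$\int\varphi^{-\tau}\big(T_k[\psi(u_k)]-\theta_kT_ku_k\big)\,dx .$$
Here $T_k[\psi(u_k)]\to\partial_a^2\psi(u)$ in distributions. Also $T_ku_k\to\partial_a^2u$ in $L^2_{\rm loc}$, since $u_k\to u$ in $H^2_{\rm loc}$. By (2.5), the limit is $\int_\Gamma\varphi|\nabla u|(a\cdot\nu)^2d\mathcal H^{d-1}$. We have proved, in distributions,
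$$\gamma^{-1}\mathfrak m\ \ge\ 2a\cdot\big(D(\xi1_E)-1_E\nabla\xi\big)-|\nabla u|(a\cdot\nu)^2\,\mathcal H^{d-1}\llcorner\Gamma .\tag{3.4}$$

*Step 3: optimization in $a$.* A distribution bounded above by a measure is a measure. Hence (3.4) implies $\xi1_E\in BV_{\rm loc}(\Omega)$. By Lemma 2.2, the density of $\mathfrak m$ with respect to $\mathcal H^{d-1}$ on the $\sigma$-finite set $J_E\cap\{\xi\ne0\}$ is at least
$$\gamma\big(2\xi\,(a\cdot\nu)-|\nabla u|(a\cdot\nu)^2\big).$$
The supremum over $a\in\mathbb Q^d$ is $\gamma\xi^2/|\nabla u|$, also at points where $\nabla u=0$. Using Lemma 2.2 once more, we obtain
$$\mathfrak m\ge\gamma_i\,\frac{\xi^2}{|\nabla u|}\,\mathcal H^{d-1}\llcorner\Sigma_i .$$
These measures are carried by Lebesgue-null subsets of the distinct level sets $\{u=r_i\}$. They are singular to each other and to the measure in (3.3), so $\mathfrak m$ dominates the sum of all of them. Now (3.2) gives $l\ge\mathcal Q(\xi)$. $\square$

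## 4 Recovery by moving the base point

The upper bound cannot be obtained with a fixed base point. For example, let $d=1$ and $j=|\cdot|$, with $u=-x^2$ and $\xi=1$ near $0$. The fixed-base quotients grow at least like $\tau^{-1/2}$, although $0\notin\Sigma$.

### 4.1 Regular base points

Call $w$ *regular* on an open set $U\subset\Omega$ if $w\in C^\infty(U)$, $r_0<w<r_{m+1}$ on $U$, and $r_1,\dots,r_m$ are regular values of $w|_U$. At such states the upper bound is elementary.

**Lemma 4.1.** *Let $(w,v')\in\operatorname{gph}\partial F$ with $w$ regular on $U$. If $\xi\in H^1_0(\Omega)$ has compact support in $U$, then*
$$d^2_{*,s}F(w\mid v')(\xi)\le\int_U\big(|\nabla\xi|^2+(q+j''(w))\xi^2\big)dx+\sum_{i\in\mathcal K}\gamma_i\int_{U\cap\{w=r_i\}}\frac{\xi^2}{|\nabla w|}\,d\mathcal H^{d-1}.$$

*Proof.* By mollification, the trace theorem and lower semicontinuity of the left side, we may assume $\xi\in C_c^\infty(U)$. Keep the base point fixed and use (2.1) in (2.2). The part coming from $\hat\jmath$ converges by dominated convergence. By the coarea formula, the part coming from $\psi_i$ equals, for small $\tau$,
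$$2\int_{\mathbb R}\int_{\{w=r_i+\tau s\}}1_{\{s\xi<0\}}\,\frac{(|\xi|-|s|)^+}{|\nabla w|}\,d\mathcal H^{d-1}ds .$$
It tends to $\int_{\{w=r_i\}}\xi^2/|\nabla w|\,d\mathcal H^{d-1}$. $\square$

### 4.2 Approximation by regular base points

Choose a measurable partition of $\{\kappa<\infty\}$ into sets $\Omega_i'\subset\Omega_i$ with $\kappa=j_i''(u)$ on $\Omega_i'$. For $i\in\mathcal K$,
$$\Omega_l'\subset E_i\ \text{ if }l\ge i,\qquad\Omega_l'\cap E_i=\emptyset\ \text{ if }l<i.\tag{4.1}$$
Let $\xi,\eta\in H^1_0(\Omega)\cap L^\infty(\Omega)$ have compact supports and satisfy
$$0\le\eta\le1,\qquad\xi=0\text{ a.e. on }\{\eta<1\},\qquad\mathcal Q(\eta)<\infty.\tag{4.2}$$
Define
$$\omega(\rho):=\sum_{i\in\mathcal K}\int_{\Sigma_i\cap\{\eta\ge1/2,\ |\nabla u|\le2\rho\}}\frac{d\mathcal H^{d-1}}{|\nabla u|}.$$
The function $1/|\nabla u|$ is integrable on $\Sigma_i\cap\{\eta\ge1/2\}$, so $\omega(\rho)\to0$ as $\rho\downarrow0$.

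The next proposition produces regular states whose nearly degenerate interfaces are controlled by those of $u$.

**Proposition 4.2.** *Assume* (4.2) *and fix $\rho>0$. There are graph pairs $(w_k,v_k)\to(u,v)$, open sets $U_k$ on which $w_k$ is regular, functions $\xi_k$ with compact support in $U_k$, and sets $X_k$ with $|X_k|\to0$, such that:*

(a) *$|\xi_k|\le|\xi|$ and $\xi_k\to\xi$ in $H^1_0(\Omega)$;*

(b) *a.e. $x\in U_k\setminus X_k$ belongs to some $\Omega_i'$, and $r_i<w_k(x)<r_{i+1}$ for that $i$;*

(c) *with $C$ independent of $k$ and $\rho$,*
$$\sum_{i\in\mathcal K}\int_{U_k\cap\{w_k=r_i,\ |\nabla w_k|<\rho\}}\frac{d\mathcal H^{d-1}}{|\nabla w_k|}\le C\omega(\rho).$$

*Proof.* The construction has three parameters, chosen in this order: a small $\delta>0$, a small mesh size $\varepsilon\in(0,1)$, and $t\in[-1,1]$. Constants denoted by $c$ and $C$ depend only on $d$ and $j$.

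*Step 1: the grid.* For $z\in\mathbb Z^d$, let $K_z\subset Q_z$ be the open cubes with center $\varepsilon z$ and sides $2\varepsilon$ and $4\varepsilon$. Call $y$ and $z$ *neighbors* if $|y-z|_\infty\le1$. This is equivalent to $K_y\cap K_z\ne\emptyset$, and it implies $K_y\subset Q_z$. Take a nonnegative partition of unity $\chi_z\in C_c^\infty(K_z)$ with $|D^n\chi_z|\le C\varepsilon^{-n}$ for $n\le2$.

Fix an open set $O$ with $\operatorname{supp}\eta\subset O\Subset\Omega$. Let $Z$ be the set of $z$ for which $Q_z$ meets $\operatorname{supp}\eta$. For small $\varepsilon$, these cubes lie in $O$. For $T\subset Z$, write $V_T:=\bigcup_{z\in T}Q_z$. For $z\in Z$, let $\mu_z,p_z,\eta_z$ be the means of $u,\nabla u,\eta$ over $Q_z$, and define $b_z>0$ by
$$b_z^2:=\varepsilon^3+\varepsilon^{2-d}\int_Oe^{-|x-\varepsilon z|/\varepsilon}|D^2u|^2dx .$$
The exponential weight ensures that $b_y\le Cb_z$ when $|y-z|_\infty\le2$. It also gives
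$$\sum_{z\in T}\varepsilon^{d-2}b_z^2\le C\int_{V_T}h_\varepsilon\,dx,\qquad h_\varepsilon\to|D^2u|^2\ \text{ in }L^1(O)\text{ as }\varepsilon\to0 .\tag{4.3}$$
Here $h_\varepsilon-\varepsilon$ is the convolution of $1_O|D^2u|^2$ with the normalized kernel proportional to $e^{-|x|/\varepsilon}$.

Call $z\in Z$ *bad* if
$$b_z^2+\varepsilon^{2-d}\int_{Q_z}(|\nabla u|^2+|\nabla\eta|^2)\,dx>\delta^2 .$$
If $N$ is the number of bad indices, then
$$N\varepsilon^{d-2}\delta^2\le C\int_{V_{\rm bad}}(h_\varepsilon+|\nabla u|^2+|\nabla\eta|^2)\,dx .$$
The right side is bounded, so $|V_{\rm bad}|\to0$. By equi-integrability, the right side then tends to zero. Thus, for fixed $\delta$,
$$N\varepsilon^{d-2}\to0\qquad(\varepsilon\to0).\tag{4.4}$$
Call $z\in Z$ *active* if it is not bad and $\eta_z\ge3/4$. Let $\mathcal A$ be the set of active indices. Let $\mathcal A^\circ$ consist of the indices all of whose neighbors are active. Set
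$$U:=\bigcup_{z\in\mathcal A^\circ}K_z,\qquad\xi_\varepsilon:=\xi\sum_{z\in\mathcal A^\circ}\chi_z .$$

*Step 2: the directions.* We have
$$\|\xi-\xi_\varepsilon\|_{H^1}^2\le C\sum_{z\in Z\setminus\mathcal A}\int_{Q_z}(|\nabla\xi|^2+\varepsilon^{-2}\xi^2)\,dx .$$
If $\eta_z<3/4$, then $\xi$ vanishes on at least a quarter of $Q_z$, and Poincaré's inequality absorbs the term $\varepsilon^{-2}\xi^2$. The other inactive indices are bad. Therefore
$$\|\xi-\xi_\varepsilon\|_{H^1}^2\le C\int_{V_{Z\setminus\mathcal A}}|\nabla\xi|^2dx+C\|\xi\|_\infty^2N\varepsilon^{d-2}.$$
By (4.4) and Lebesgue's theorem, $|V_{Z\setminus\mathcal A}\cap\{\eta=1\}|\to0$. Since $\nabla\xi=0$ a.e. on $\{\eta<1\}$, it follows that $\xi_\varepsilon\to\xi$ in $H^1_0$.

*Step 3: pure and mixed cubes.* For active $z$, put $\ell_z(x):=\mu_z+p_z\cdot(x-\varepsilon z)$. Let $P_z$ be the polynomial of degree at most two whose derivatives of orders $0$, $1$ and $2$ have the same means over $Q_z$ as those of $u$. Poincaré's inequality gives
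$$\big\langle|u-\ell_z|+|u-P_z|+\varepsilon|\nabla u-p_z|\big\rangle_{Q_z}\le C\varepsilon b_z,\qquad\big\langle|u-\mu_z|+|\eta-\eta_z|\big\rangle_{Q_z}+\varepsilon|p_z|\le C\delta.\tag{4.5}$$
If $y$ and $z$ are active and $|y-z|_\infty\le2$, then $Q_y\cap Q_z$ contains a cube of side $2\varepsilon$. Equivalence of norms on polynomials then gives, on $K_y$,
$$|P_y-\ell_z|+\varepsilon|\nabla P_y-p_z|\le C\varepsilon b_z,\qquad|P_y-\mu_z|+|\mu_y-\mu_z|\le C\delta.\tag{4.6}$$

Let $\alpha:=2^{-d-2}$. Call an active $z$ *$i$-pure* if $|Q_z\setminus\Omega_i'|\le\alpha|Q_z|$. Two pure neighbors have the same $i$, because their cubes share a fraction of at least $4\alpha$. We claim that, for $i$-pure $z$,
$$r_i-C_0\varepsilon b_z\le P_z\le r_{i+1}+C_0\varepsilon b_z\quad\text{on }K_z.\tag{4.7}$$
Suppose $\ell_z(x)=r_i-s$ with $x\in K_z$ and $s>0$. Then $\ell_z\le r_i-s$ on a half-space bounded by a hyperplane through $x$. This half-space covers a fraction of at least $2\alpha$ of $Q_z$. Since $u\ge r_i$ on $\Omega_i'$, we have $u-\ell_z\ge s$ on a fraction of at least $\alpha$. Hence $s\le C\varepsilon b_z$ by (4.5). The upper bound is symmetric, and (4.6) gives (4.7).

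Now suppose that $z$ is active and not pure. The sets $\Omega_l'$ cover $\{\eta>0\}$ up to a null set. By (4.5), they cover all of $Q_z$ except a fraction $C\delta$. For small $\delta$, two of them, with indices $l<l'$, each occupy a fraction of at least $\alpha':=\alpha/(2m+2)$. By (4.5),
$$r_{l'}-C\delta\le\mu_z\le r_{l+1}+C\delta .$$
For small $\delta$ this forces $l'=l+1=:i$ and $|\mu_z-r_i|\le C\delta$. We then call $z$ *$i$-mixed*.

*Step 4: the new graph pair.* Call an active $z$ *near* if $|\mu_z-r|\le\sqrt\delta$ for some $r\in R$. For small $\delta$, this $r$ is unique and every mixed index is near. If $z$ is near and $i$-pure, then $r\in\{r_i,r_{i+1}\}$; set $\sigma_z=1$ if $r=r_i$ and $\sigma_z=-1$ if $r=r_{i+1}$. For mixed $z$, set $\sigma_z=0$. Define
$$P_z^t:=\begin{cases}P_z+\big((C_0+2)\sigma_z+t\big)\varepsilon b_z,&z\text{ near},\\ P_z,&\text{otherwise},\end{cases}\qquad w_t:=u+\sum_{z\in\mathcal A}\chi_z(P_z^t-u).$$
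By (4.6) and (4.7), for small $\delta$ we have on $K_z$
$$r_i<P_z^t<r_{i+1}\ \text{ if $z$ is $i$-pure},\qquad|P_z^t-r_i|\le C\delta\ \text{ if $z$ is $i$-mixed}.\tag{4.8}$$
Thus $w_t$ takes values in $\operatorname{dom}j$. On $U$ it is smooth and lies strictly between $r_0$ and $r_{m+1}$. It belongs to $D(A)$, because $w_t-u$ is in $H^2$ and has compact support. Let $\zeta_t(x)$ be the projection of $\zeta(x)$ onto $\partial j(w_t(x))$.

Poincaré's inequality gives, uniformly in $t$,
$$\|w_t-u\|_{H^2}^2\le C\sum_{z\in\mathcal A}\int_{Q_z}|D^2u-\langle D^2u\rangle_{Q_z}|^2dx+C\sum_{z\text{ near}}\varepsilon^{d-2}b_z^2 .$$
The first sum tends to zero with $\varepsilon$. A Lebesgue point of $u$ with $\operatorname{dist}(u,R)>\sqrt\delta$ lies outside $V_{\rm near}$ for small $\varepsilon$. Hence (4.3) yields
$$\limsup_{\varepsilon\to0}\ \sup_t\|w_t-u\|_{H^2}^2\le C\int_{O\cap\{\operatorname{dist}(u,R)\le\sqrt\delta\}}|D^2u|^2dx.\tag{4.9}$$
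The right side tends to zero with $\delta$, since $D^2u=0$ a.e. on $\{u\in R\}$.

Let $X$ be the union of the cubes $K_z$ with $z$ mixed and of the sets $K_z\setminus\Omega_i'$ with $z$ $i$-pure. Almost every point of $\{\eta=0\}$ eventually lies in no active cube. Almost every point of $\{\eta>0\}$ belongs to some $\Omega_i'$ and is a density point of it. Hence $|X|\to0$ as $\varepsilon\to0$.

If $x\notin X$ lies in some active $K_z$, then $x\in\Omega_i'$ for some $i$, and all active $z$ with $x\in K_z$ are $i$-pure. By (4.8), $w_t(x)\in I_i$, and $w_t(x)$ is interior to $I_i$ when $x\in U$. This is (b). At such a point we also have $|\zeta_t-\zeta|\le|j_i'(w_t)-j_i'(u)|$. On $X$ we use the bound $|\zeta_t-\zeta|\le|\zeta|+C(1+|w_t|)$. Altogether,
$$\|\zeta_t-\zeta\|_2\le C\|w_t-u\|_2+C\big\|1+|u|+|\zeta|\big\|_{L^2(X)}.\tag{4.10}$$

*Step 5: the cost of the new interface.* Let $y\in\mathcal A^\circ$, and suppose $w_t(x)=r_i$ for some $x\in K_y$, some $t\in[-1,1]$ and some $1\le i\le m$. The indices $z$ with $x\in K_z$ are active and are mutual neighbors. By (4.8) they cannot all be pure, so one of them, $z=z(y)$, is mixed. By (4.6), it is $i$-mixed and all neighbors of $y$ are near. Consequently, on $K_y$ and for all $t\in[-1,1]$,
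$$w_t=w_0+th,\qquad h:=\sum_{y'}\chi_{y'}\varepsilon b_{y'}\ge c\varepsilon b_z,\qquad|\nabla w_t-p_z|\le C_1b_z.\tag{4.11}$$
The last bound follows from (4.6) and $w_t-\ell_z=\sum_{y'}\chi_{y'}(P^t_{y'}-\ell_z)$.

Put $T:=(r_i-w_0)/h$ on $K_y$. Then $\{w_t=r_i\}=\{T=t\}$, and $\nabla w_t=-h\nabla T$ on this set. By Sard's theorem, $w_t$ is regular on $U$ for a.e. $t$. Let
$$G_y(t):=\int_{K_y\cap\{w_t=r_i\}}\frac{d\mathcal H^{d-1}}{|\nabla w_t|}.$$
The coarea formula for $T$ gives
$$\int_{-1}^1G_y\,dt\le\int_{K_y}h^{-1}dx\le C\varepsilon^{d-1}/b_z .$$
If $|p_z|\ge2C_1b_z$, a better bound is available. The derivative of $w_t$ in the direction $p_z/|p_z|$ is then at least $|p_z|/2$ on the convex set $K_y$. The level set is a graph in that direction, and the area formula gives $G_y(t)\le C\varepsilon^{d-1}/|p_z|$. In both cases,
$$\int_{-1}^1G_y(t)\,dt\le\frac{C\varepsilon^{d-1}}{|p_z|+b_z}.\tag{4.12}$$

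*Step 6: the old interface pays for it.* Let $z$ be $i$-mixed with $i\in\mathcal K$. We claim that, for a large constant $L=L(d,m)$ and small $\delta$,
$$\mathcal H^{d-1}\big(\Sigma_i\cap Q_z\cap\{\eta\ge\tfrac12,\ |\nabla u|\le|p_z|+Lb_z\}\big)\ge c\varepsilon^{d-1}.\tag{4.13}$$
Set $\varphi:=|\eta-\eta_z|+|\nabla u-p_z|/(Lb_z)$. Then $\langle\varphi+\varepsilon|\nabla\varphi|\rangle_{Q_z}\le C(\delta+L^{-1})$. By (2.4), there is $s\in(0,1/4)$ such that $G:=Q_z\cap\{\varphi>s\}$ satisfies
$$|G|+\varepsilon\mathcal H^{d-1}(Q_z\cap\partial^eG)\le C(\delta+L^{-1})\varepsilon^d .$$
For small $\delta+L^{-1}$, (4.1) shows that $E_i\setminus G$ and its complement each occupy a fraction of at least $\alpha'/2$ of $Q_z$. By (2.3),
$$\mathcal H^{d-1}\big(Q_z\cap\partial^e(E_i\setminus G)\big)\ge2c\varepsilon^{d-1}.$$
If $\delta+L^{-1}$ is small enough, at most $c\varepsilon^{d-1}$ of this lies in $\partial^eG$. At each remaining point, $G$ has density zero, so the point belongs to $\Sigma_i$. If it is also a Lebesgue point of $\eta$ and $\nabla u$, then $\varphi\le s$ there. This proves (4.13).

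Take $\delta$ so small that $(C_1+L)\delta\le\rho$. By (4.11), only cubes $K_y$ with $|p_{z(y)}|\le\rho+C_1\delta$ can contribute to (c). This condition does not involve $t$. For those cubes, (4.12) and (4.13) give
$$\int_{-1}^1G_y(t)\,dt\le C\int_{\Sigma_i\cap Q_{z(y)}\cap\{\eta\ge1/2,\ |\nabla u|\le2\rho\}}\frac{d\mathcal H^{d-1}}{|\nabla u|}.$$
The cubes $Q_{z(y)}$ have bounded overlap, counted with multiplicity. Hence the sum of these functions $G_y$ has integral at most $C\omega(\rho)$. Choose $t$ such that $w_t$ is regular on $U$ and the sum does not exceed its mean. This gives (c).

Finally, take $\delta_k\to0$, then $\varepsilon_k$ sufficiently small, and then $t_k$ as above. Step 2 gives (a), and Step 4 gives (b). The graph pairs converge by (4.9), (4.10) and Proposition 2.1. $\square$

### 4.3 Proof of Theorem 3.1

It remains to prove $d^2_{*,s}F(u\mid v)(\xi)\le\mathcal Q(\xi)$ when $\mathcal Q(\xi)<\infty$. By a diagonal argument, $d^2_{*,s}F$ is jointly lower semicontinuous in the graph pair and the direction.

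We first reduce to (4.2). Choose $0\le\varphi_n\in C_c^\infty(\Omega)$ with $\varphi_n\to|\xi|$ in $H^1_0$, and truncate $\xi$ between $-\varphi_n$ and $\varphi_n$. This gives bounded functions with compact support that converge to $\xi$ in $H^1_0$. If $\xi'$ is one of them and $s>0$, then the pair
$$\operatorname{sign}(\xi')(|\xi'|-s)^+,\qquad\eta:=\min\{|\xi'|/s,1\}$$
satisfies (4.2), and its first member converges to $\xi'$ in $H^1_0$ as $s\downarrow0$. Neither approximation increases $|\xi|$, and $\kappa\ge0$. We may therefore assume (4.2).

Fix $\rho>0$ and apply Proposition 4.2. By (a), (b) and bounded convergence in measure,
$$\int j''(w_k)\xi_k^2\,dx\to\int\kappa\xi^2\,dx .$$
The fields $Y_k:=\xi_k^2B_\rho(\nabla w_k)$ are bounded in $H^1$ and converge weakly there to $Y:=\xi^2B_\rho(\nabla u)$. For $i\in\mathcal K$, (2.6) and (c) give
$$\int_{U_k\cap\{w_k=r_i\}}\frac{\xi_k^2}{|\nabla w_k|}\,d\mathcal H^{d-1}\le-\int_{\{w_k>r_i\}}\operatorname{div}Y_k\,dx+C\|\xi\|_\infty^2\,\omega(\rho).$$
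By (b) and (4.1), the sets $\{w_k>r_i\}$ and $E_i$ agree a.e. in $U_k\setminus X_k$. Since $Y_k$ is supported in $U_k$ and $|X_k|\to0$, the first term on the right converges to $-\int_{E_i}\operatorname{div}Y\,dx$. By Lemma 2.3,
$$-\int_{E_i}\operatorname{div}Y\,dx=\int_{\Sigma_i\cap\{\nabla u\neq0\}}\xi^2|B_\rho(\nabla u)|\,d\mathcal H^{d-1}\le\int_{\Sigma_i}\frac{\xi^2}{|\nabla u|}\,d\mathcal H^{d-1}.$$
Lemma 4.1 and joint lower semicontinuity now yield
$$d^2_{*,s}F(u\mid v)(\xi)\le\mathcal Q(\xi)+C\|\xi\|_\infty^2\,\omega(\rho).$$
Let $\rho\downarrow0$. Together with Proposition 3.3, this proves the theorem. $\square$

## 5 The modulus of uniform quadratic growth and tilt stability

By Theorem 3.1, the quadratic form $\mathcal Q$ is lower semicontinuous on $L^2(\Omega)$, so it is closed. Its domain embeds compactly in $L^2(\Omega)$. On the $L^2$-closure of that domain, it defines a self-adjoint operator with compact resolvent, formally
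$$-\Delta+q+\kappa+\sum_{i\in\mathcal K}\frac{\gamma_i}{|\nabla u|}\,\mathcal H^{d-1}\llcorner\Sigma_i .$$
Let $\lambda_1(u,v):=\min_{\|\xi\|_2=1}\mathcal Q(\xi)$ be its lowest eigenvalue. The value is $\infty$ if $\operatorname{dom}\mathcal Q=\{0\}$.

**Corollary 5.1.** *Under* (J), *$\operatorname{uqg}F(u\mid v)=\lambda_1(u,v)$ for every $(u,v)\in\operatorname{gph}\partial F$.*

*Proof.* By [2, Proposition 5.4 and Theorem 5.5], the growth-subderivative formula holds if the quotients on unit vectors are bounded below by $c\|\xi\|_V^2-C$, with $c>0$ and $V$ a compactly embedded Banach space. Formula (2.2) gives this bound with $V=H^1_0(\Omega)$. Apply Theorem 3.1. $\square$

A point $u$ is a *tilt-stable local minimizer* [16] if, for some closed ball $\mathbb B$ centered at $u$, the map
$$M(v):=\operatorname{argmin}_{\mathbb B}\{F-\langle v,\cdot\rangle\}$$
is single-valued and Lipschitz near $0$, with $M(0)=u$. The *tilt modulus* is the infimum of the local Lipschitz constants. The link between tilt stability and uniform growth is known [15]; we include the short argument needed here.

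**Corollary 5.2.** *Assume* (J) *and $0\in\partial F(u)$. Then $u$ is a tilt-stable local minimizer if and only if $\lambda_1(u,0)>0$. In that case the tilt modulus is $1/\lambda_1(u,0)$.*

*Proof.* Let $0<s<\lambda_1(u,0)$, and take $\mathbb B$ inside the neighborhood where (1.2) holds. By compactness, $M(v)$ is nonempty. Its elements lie within distance $2\|v\|_2/s$ of $u$. For small $v$ they are interior to $\mathbb B$ and form graph pairs with $v$. Adding two instances of (1.2) shows that $M$ is single-valued and $s^{-1}$-Lipschitz near $0$.

Conversely, let $M$ be $\ell$-Lipschitz near $0$, with $\ell>0$. The convex function $\Phi(v):=\sup_{\mathbb B}\{\langle v,\cdot\rangle-F\}$ has gradient $M$ there. For $u''$ near $u$ and small $v'$, put $v'':=v'+(u''-M(v'))/\ell$. Combine $F(u'')\ge\langle v'',u''\rangle-\Phi(v'')$ with
$$\Phi(v'')\le\Phi(v')+\langle M(v'),v''-v'\rangle+\tfrac\ell2\|v''-v'\|_2^2 .$$
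This gives (1.2) with $s=1/\ell$ at the pair $(M(v'),v')$.

Every graph pair $(u',v')$ near $(u,0)$ has this form. To see it, choose $c>0$ such that $F+\frac c2\|\cdot\|_2^2$ is strongly convex. The vector $\tilde v:=(I+c\,\partial\Phi)^{-1}(v'+cu')$ is small, and $\tilde v+cM(\tilde v)=v'+cu'$. This element is a subgradient of the strongly convex function at both $M(\tilde v)$ and $u'$. Hence $u'=M(\tilde v)$ and $v'=\tilde v$. Corollary 5.1 now gives $\lambda_1(u,0)\ge1/\ell$. $\square$

The surface term can be the only source of stability.

**Example 5.3.** Let $\Omega=(-1,1)$, $j=\beta|\cdot|$ and $q=-k^2$, where $\pi/2<k<\pi$. For $a\ge0$, set
$$u(x)=\frac a\pi\sin\pi x,\qquad\zeta(x)=\beta\operatorname{sign}x,\qquad g=-u''+qu+\zeta .$$
Then $0\in\partial F(u)$, $\kappa=0$ a.e., and
$$\mathcal Q(\xi)=\int_{-1}^1(\xi'^2-k^2\xi^2)\,dx+\frac{2\beta}a\,\xi(0)^2 .$$
A ground state is $\sin(\vartheta(1-|x|))$. Here $\vartheta\in(\pi/2,\pi)$ solves $\vartheta\cot\vartheta=-\beta/a$ if $a>0$, and $\vartheta=\pi$ if $a=0$. Thus $\operatorname{uqg}F(u\mid0)=\vartheta^2-k^2$. Although $-\Delta+q$ has a negative eigenvalue, $u$ is a tilt-stable local minimizer exactly when
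$$a\,|k\cot k|<\beta .$$

## 6 The upper epi-limit and strict twice epi-differentiability

Define the upper counterpart of the strict second subderivative by
$$\overline d^{\,2}_*F(u\mid v)(\xi):=\sup_{(u_k,v_k,\tau_k)}\ \inf_{\xi_k\to\xi}\ \limsup_k\Delta^2_{\tau_k}F(u_k\mid v_k)(\xi_k).$$
The supremum is over graph pairs $(u_k,v_k)\to(u,v)$ and $\tau_k\downarrow0$. The function $F$ is *strictly twice epi-differentiable* at $(u,v)$ when this coincides with $d^2_{*,s}F(u\mid v)$. For convex polyhedral functions in finite dimensions, that happens exactly when the subgradient lies in the relative interior of the subdifferential [12]. Here the answer depends on the degenerate set
$$S:=\{x\in\Omega:\ u(x)\in R,\ \nabla u(x)=0\},$$
which is defined up to capacity zero.

We use Hedberg's synthesis theorem in its multiplicative form [1, Theorem 9.1.3]. Suppose $f\in H^2(\mathbb R^d)$ and $\nabla f$ have Lebesgue value zero at every point of a compact set $K$. Then $\|f-\chi f\|_{H^2}$ can be made arbitrarily small with $\chi\in C_c^\infty(\mathbb R^d\setminus K)$ and $0\le\chi\le1$.

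**Theorem 6.1.** *Assume* (J) *with $\gamma_i>0$ for $1\le i\le m$. For every $(u,v)\in\operatorname{gph}\partial F$,*
$$\overline d^{\,2}_*F(u\mid v)(\xi)=\begin{cases}\mathcal Q(\xi),&\xi\in H^1_0(\Omega)\text{ and }\xi=0\text{ q.e. on }S,\\ \infty,&\text{otherwise}.\end{cases}$$
*Hence $F$ is strictly twice epi-differentiable at $(u,v)$ if and only if every $\xi\in\operatorname{dom}\mathcal Q$ vanishes q.e. on $S$.*

*Proof.* The upper limit is at least $\mathcal Q$, so we may assume $\mathcal Q(\xi)<\infty$.

*Step 1: directions that do not vanish q.e. on $S$.* Choose $r\in R$ and a compact set $K$ of positive capacity, consisting of Lebesgue points where $u=r$, $\nabla u=0$ and $\xi\neq0$. Let $\varphi_k\in C_c^\infty(\Omega;[0,1])$ equal $1$ near $K$ and be supported within distance $1/k$ of $K$. Apply the synthesis theorem to $\varphi_k(u-r)$. We obtain cutoffs $\chi_k$ such that
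$$u_k:=u-(1-\chi_k)\varphi_k(u-r)$$
satisfies $\|u_k-u\|_{H^2}\to0$. The function $u_k$ lies between $r$ and $u$, it equals $r$ on an open neighborhood $O_k$ of $K$, and $|\{u_k\ne u\}|\to0$.

Let $\zeta_k'$ be the projection of $\zeta$ onto $\partial j(u_k)$, and fix $z_0\in\operatorname{int}\partial j(r)$. Put $\zeta_k:=(1-1/k)\zeta_k'+z_0/k$ on $O_k$, and $\zeta_k:=\zeta_k'$ elsewhere. The resulting graph pairs converge to $(u,v)$. On $O_k$, for some $c>0$ independent of $k$,
$$\Delta^2_\tau j(u_k\mid\zeta_k)(s)\ge\frac{c|s|}{k\tau}\qquad(s\in\mathbb R,\ \tau>0).$$
The equilibrium measure $\mathfrak e$ of $K$ is a nonzero positive measure in $H^{-1}(\Omega)$. Mollify it to obtain $\mathfrak e_k\in C_c^\infty(O_k)$ with $\mathfrak e_k\to\mathfrak e$ in $H^{-1}$. Choose $\tau_k\downarrow0$ with $k\tau_k\|\mathfrak e_k\|_\infty\to0$.

If $\xi_k\to\xi$ had quotients bounded above, then $|\xi_k|\rightharpoonup|\xi|$ in $H^1_0$ and $\int_{O_k}|\xi_k|\,dx\le Ck\tau_k$. This would give
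$$\int|\xi|\,d\mathfrak e=\lim_k\int|\xi_k|\,\mathfrak e_k\,dx=0,$$
a contradiction. The upper limit is therefore $\infty$.

*Step 2: a reduction.* Now let $\xi=0$ q.e. on $S$. Define
$$\Theta(w):=\min\big\{1,\ w-r_0,\ r_{m+1}-w,\ \operatorname{dist}(w,\{r_1,\dots,r_m\})+|\nabla w|\big\}.$$
The blow-up in the proof of Lemma 2.3 shows that $\nabla u=0$ q.e. where $u$ equals an endpoint of $\operatorname{dom}j$. Hence $S=\{\Theta(u)=0\}$ up to capacity zero.

The upper limit is lower semicontinuous in $\xi$. As in Section 4.3, we may take $\xi$ bounded with compact support. Fix $s>0$. Outside an open set $G$ of arbitrarily small capacity, $\xi$ and $\Theta(u)$ are continuous, and $\xi=0$ wherever $\Theta(u)=0$. Thus $\Theta(u)$ has a positive lower bound on the compact set $\{|\xi|\ge s\}\setminus G$. Multiply $\operatorname{sign}(\xi)(|\xi|-s)^+$ by one minus the capacitary potential of $G$. These functions approximate $\xi$ in $H^1_0$ without increasing $|\xi|$. We may therefore assume that $\xi=0$ a.e. on $\{\Theta(u)<3\rho\}$ for some $\rho>0$.

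*Step 3: recovery along an arbitrary sequence.* Given $(u_k,v_k,\tau_k)$, put $\xi_k:=\xi\,\chi(\Theta(u_k))$. Here $\chi:\mathbb R\to[0,1]$ is smooth, vanishes below $2\rho$ and equals $1$ above $3\rho$. By Proposition 2.1, $\xi_k\to\xi$ in $H^1_0$. Take $k$ so large that $\tau_k\|\xi\|_\infty<\rho$. Then $u_k+\tau_k\xi_k$ takes values in $\operatorname{dom}j$. Since $\xi=0$ a.e. on $\{u\in R\}$, the contribution of $\hat\jmath$ to (2.2) tends to $\int\kappa\xi^2dx$.

Fix a kink $r=r_i$. We have $\xi_k=0$ a.e. on $\{u_k=r\}$. On $\{u_k<r\}$, the quotient of $\psi_i$ equals $2y_k/\tau_k$, where
$$y_k:=\big(\xi_k-(r-u_k)^+/\tau_k\big)^+ .$$
Where $y_k>0$ and $u_k<r$, we have $|u_k-r|<\rho$, and so $|\nabla u_k|>\rho$. Thus $B_\rho(\nabla u_k)\cdot\nabla u_k=1$ there. Expanding the identity $\int\operatorname{div}(y_k^2B_\rho(\nabla u_k))\,dx=0$ gives
$$\frac2{\tau_k}\int_{\{u_k<r\}}y_k\,dx=-\int\Big(y_k^2\operatorname{div}B_\rho(\nabla u_k)+2y_k\nabla\xi_k\cdot B_\rho(\nabla u_k)\Big)dx .$$
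The functions $y_k$ converge boundedly in measure to $\xi^+1_{\{u>r\}}$. The fields $B_\rho(\nabla u_k)$ converge to $B_\rho(\nabla u)$ boundedly in measure and weakly in $H^1_{\rm loc}$. By Lemma 2.3, the right side tends to
$$-\int_{\{u>r\}}\operatorname{div}\big((\xi^+)^2B_\rho(\nabla u)\big)dx\le\int_{\Sigma_i}\frac{(\xi^+)^2}{|\nabla u|}\,d\mathcal H^{d-1}.$$
The set $\{u_k>r\}$ gives the same bound with $\xi^-$. The upper limit of the quotients is therefore at most $\mathcal Q(\xi)$. $\square$

## 7 Conclusion and perspectives

Under (J), the strong strict second subderivative of (1.1) is the explicit form (3.1) at every point of the subgradient graph. Uniform quadratic growth and tilt stability are thereby decided by one linear eigenvalue problem, built from the state and the multiplier. Each kink of the potential acts as a surface potential on the corresponding interface. When all interior break points are kinks, the degenerate set $S$ accounts exactly for the gap between the lower and upper strict epi-limits.

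Several questions are not settled here. The recovery construction uses the finiteness of the set of break points, and we make no claim for arbitrary convex potentials. Obstacles that depend on $x$ and vector-valued states are not covered. It would also be useful to describe all the epi-limits that lie between the two extremes of Theorems 3.1 and 6.1.
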